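# Consistency of the Bayesian Information Criterion for Hidden Markov Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian information criterion (BIC) is the customary rule for choosing the number of states of a hidden Markov model, but its consistency has been an open problem. It is proven here that BIC eventually finds the right number of states, with probability 1, for every stationary ergodic hidden Markov source over a finite alphabet. No bound on the number of states is assumed, and no positivity, identifiability or aperiodicity condition is imposed on the source or on the fitted models. The proof rests on a local form of the dominance property of universal mixtures. On the strings that the source is likely to produce, all models with a fixed number of states together behave like $n^{o(1)}$ hypotheses. Other penalties and initial distributions are discussed.

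## 1 Introduction

Whoever fits a hidden Markov model (HMM) has to decide how many hidden states to use. The likelihood cannot decide this, since it never decreases when a state is added. BIC [Sch78] subtracts $\frac12\ln n$ per free parameter from the maximal log-likelihood of $n$ observations. Does this rule find the true number of states, called the order?

For the analogous problem of the memory length of a Markov chain the answer is yes [CS00]. For HMMs the question has remained open; see [CMR05, Ch. 15] and [CGG09]. An HMM with too many states is not identifiable, its Fisher information is singular, its hidden chain may mix arbitrarily slowly, and the likelihood ratio can diverge [GK00]. We show that the answer is nevertheless yes, for every ergodic source over a finite alphabet.

We use mixture dominance, which is also the principle behind Hutter's prediction bounds [Hut01]. If one distribution $\xi$ satisfies $\xi\ge w\nu$ for all $\nu$ in a class, then the whole class costs only $\ln\frac1w$, whatever the alphabet. For HMMs with $k$ states and $d_k$ parameters, the standard mixture has $w\approx n^{-d_k/2}$. This is too small, because BIC pays only for the parameters in excess of those of the true model. However, dominance is needed only on strings that are plausible under the source. There we obtain $w=n^{-o(1)}$, by treating blocks of doubling length as letters and keeping every estimate independent of the size of this growing alphabet.

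The main new results are the local dominance theorem, with a tail bound for the likelihood ratio (Section 3), and the strong consistency of BIC without a bound on the order (Section 4). Extensions are discussed in Section 5.

Consistent estimators of the order, other than BIC, were constructed in [Fin90, Kie93, LN94]. The closest result known to us is that of Gassiat and Boucheron [GB03]. They prove strong consistency of penalized maximum likelihood without a bound on the order, for a penalty of size $k^3\ln n$, whereas the BIC penalty has size $k^2\ln n$. Bayesian estimators under conditions on the prior are studied in [GR14], and minimal penalties for i.i.d. mixtures in [GvH13]. The consistency theorem of [YBS21] needs regularity of the larger model, which fails when states are added. For background see [CMR05].

Several tools are borrowed. Section 3.5 adapts Yomdin's reparametrization method from smooth dynamics [Yom87, Gro87]. Lemma 1 is in the spirit of the theory of convolution powers on matrix semigroups [HM11]. Section 4 combines tests with prior mass, in the manner of [Sch65].

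## 2 Setup

### 2.1 Strings and Machines

Let $\mathcal A$ be an alphabet of $r\ge2$ letters, and write $x_{m:n}=x_m\dots x_n$. A *factor* of a string is a nonempty contiguous substring. For a nonnegative matrix $X$, let $|X|$ be the sum of its entries and $\rho(X)$ its spectral radius. The all-one column vector is $\mathbf 1$.

A *$k$-state machine* $A$ consists of nonnegative $k\times k$ matrices $A(a)$, $a\in\mathcal A$, whose sum is stochastic. In state $i$ it prints $a$ and moves to $j$ with probability $A(a)_{ij}$. With $A(x):=A(x_1)\cdots A(x_n)$ we have
$$\sum_{x\in\mathcal A^n}|A(x)|=k.\tag{1}$$
The $k$-state machines form a polytope $\Theta_k$. An HMM is a machine of the form $A(a)_{ij}=e_i(a)Q_{ij}$, with transition matrix $Q$ and emission distributions $e_i$. It has
$$d_k:=k(k+r-2)$$
free parameters. The maximum likelihood $\hat\mu_k(x)$ is the maximum of $\pi A(x)\mathbf 1$ over all $k$-state HMMs $A$ and initial distributions $\pi$. Clearly
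$$\hat\mu_k(x)\le L_k(x):=\max_{A\in\Theta_k}|A(x)|.$$

The data are drawn from $\mu(x)=\pi_0B(x)\mathbf 1$, where $B$ is a $k_0$-state machine and $\pi_0$ is a stationary distribution of its hidden chain. Note that
$$\mu(v)\le|B(v)|,\qquad \mu(uv)\le\mu(u)\,|B(v)|.\tag{2}$$

### 2.2 Dominating Mixtures

Two standard mixtures will be used. The probability of a string of length $n$ together with a hidden path is maximized by the machine of empirical edge frequencies. There are at most $(n+1)^{k^2r}$ such machines, and the sum of $|A(x)|$ over them dominates $L_k(x)$. By (1),
$$\sum_{x\in\mathcal A^n}L_k(x)\le k(n+1)^{k^2r}.\tag{3}$$

Next, let $w_k$ be the prior on $k$-state HMMs under which the rows of $Q$ and the $e_i$ are independent Dirichlet$(\frac12,\dots,\frac12)$ vectors [KT81, LN94]. Put
$$\xi_k(x):=\int(A(x)\mathbf 1)_1\,w_k(dA).$$
For $m$ independent draws from $s$ letters, the maximum likelihood exceeds the Dirichlet$(\frac12)$ mixture by at most the factor [DMPW81]
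$$\frac{\Gamma(m+\frac s2)\Gamma(\frac12)}{\Gamma(m+\frac12)\Gamma(\frac s2)}\le\big(C(1+m/s)\big)^{(s-1)/2}.$$

By linearity and relabeling, $\hat\mu_k$ is attained with initial state 1. Fix a hidden path and apply the bound to each row of $Q$ and each $e_i$. The numbers of visits to the states sum to $n$, so by concavity of the logarithm the rows of $Q$ contribute at most $(C(1+n/k^2))^{k(k-1)/2}$. The emissions contribute at most $(2Cn)^{k(r-1)/2}$. Summation over paths gives, with a constant depending only on $r$,
$$\hat\mu_k(x)\le C^{k^2}k^{-k(k-1)}\,n^{d_k/2}\,\xi_k(x)\qquad(x\in\mathcal A^n,\ k\le\sqrt n).\tag{4}$$

## 3 Local Dominance

### 3.1 Good Strings and Quiet Levels

Fix $k$ and $c>0$, put $S:=k^2$, and let $N=2^J$ tend to infinity. Constants in this section never depend on $N$ or on $A\in\Theta_k$.

Call a string *good* if each of its factors $u$ satisfies $L_k(u)\le N^c|B(u)|$. By stationarity, (2) and (3),
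$$\mu(x_{1:N}\text{ is not good})\le kN^{2-c}(N+1)^{k^2r}.\tag{5}$$
Let $G_j$ be the set of good strings of length $2^j$. Elements of $G_j^s$ are identified with their concatenations, so $G_{j+1}\subseteq G_j^2$.

We work with the cyclic likelihood $\operatorname{tr}A(x)$, because at most lengths it is nearly discrete. To express this, define
$$\Delta_A(x):=\min_{l\in\{0,\dots,k\}}\big|\operatorname{tr}A(x)-l\,\rho(B(x))\big|.$$
Given $\delta>0$, call level $j$ *quiet* for $A$ if
$$\sum_{s=1}^S\sum_{x\in G_j^s}\Delta_A(x)\le\delta .$$
The next two subsections show that almost all levels are quiet.

### 3.2 Long Products of Nonnegative Matrices

Let $h:=k+k_0$. Let $\mathcal C$ be the cone of nonnegative block-diagonal matrices $X=X'\oplus X''$ with blocks of sizes $k$ and $k_0$. Call $X$ *rigid* if it is nilpotent, or if it has $\operatorname{rank}X$ eigenvalues of modulus $\rho(X)$, counted with multiplicity. Call a function $g$ on $\mathcal C$ *homogeneous* if it is continuous and $g(tX)=tg(X)$ for $t\ge0$.

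**Lemma 1.** *Let $g\ge0$ be homogeneous and zero on rigid matrices. For each $s\ge1$, uniformly in $A\in\Theta_k$,*
$$\sum_{j=0}^J\ \sum_{x\in\mathcal A^{s2^j}}g\big(A(x)\oplus B(x)\big)=o(J).$$

*Proof.* Let $\mathcal M$ be the set of finite measures $\sigma$ on $\{X\in\mathcal C:|X|=1\}$ for which $\int X\,d\sigma$ is stochastic. They all have mass $h$, and $\mathcal M$ is compact and metrizable in the weak topology. The formula
$$(\sigma*\sigma')(f):=\iint f(XY)\,\sigma(dX)\,\sigma'(dY)\qquad(f\text{ homogeneous})$$
defines a continuous associative product on $\mathcal M$. The measures $\sigma_n(f):=\sum_{x\in\mathcal A^n}f(A(x)\oplus B(x))$ lie in $\mathcal M$ and satisfy $\sigma_n*\sigma_n=\sigma_{2n}$.

Suppose the lemma fails. Take a weak limit of the empirical distributions of the offending orbits of the map $\sigma\mapsto\sigma*\sigma$. This is an invariant probability measure on $\mathcal M$ under which $\sigma(g)$ has positive mean. By Poincaré recurrence, some $\sigma$ with $\sigma(g)>0$ satisfies
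$$\sigma^{*T}\to\sigma\quad\text{along a sequence }T\to\infty.\tag{6}$$
Its support contains a non-rigid matrix $X_*$. We derive a contradiction.

Let $v:=\operatorname{rank}X_*$, and let $f(X)$ be the geometric mean of the $v$ largest singular values of $X$. Then $f$ is homogeneous and submultiplicative, $f(X)\le|X|$, and $f(X_*)>0$. Since $X_*$ is not rigid, the spectral radius formula for its $v$-th exterior power gives $f(X_*^m)/\rho(X_*)^m\to0$. By Perron–Frobenius, there is a state $i$ for which $(X_*^m)_{ii}/\rho(X_*)^m$ has a positive limit along the multiples $m$ of $h!$. Put
$$f_i(X):=\min\{f(X),(X\mathbf 1)_i\}.$$
Then $f_i(X_*)>0$, so $\sigma(f_i)>0$. It suffices to show that $\sigma^{*T}(f_i)\to0$.

Let $Q:=\int X\,d\sigma$. Every stochastic $h\times h$ matrix satisfies $Q^T(Q^{h!}-I)\to0$, so (6) gives $Q^{h!+1}=Q$. Hence $E:=Q^{h!}$ is idempotent. Since $X_*$ is in the support of $\sigma$, we have $q:=E_{ii}>0$. Thus $i$ is recurrent for $E$, and $E_{li}=q$ for all $l$ in its class.

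Start a chain at $Z_0=i$. Given $Z_{t-1}=l$, draw $(X_t,Z_t)=(X,l')$ with law $X_{ll'}\sigma(dX)$. With $\Pi:=X_1\cdots X_T$,
$$\sigma^{*T}(f_i)=\mathbf E\min\{1,f(\Pi)/(\Pi\mathbf 1)_i\}.$$
Given $\eta>0$, choose a multiple $m$ of $h!$ with $f(X_*^m)<\eta(X_*^m)_{ii}$. Cut time into pieces of length $m$. Call a piece a *success* if it starts and ends in $i$ and its product $Y$ satisfies $f(Y)<\eta Y_{ii}$.

A piece starting in $i$ succeeds with some probability $\gamma>0$. Given the past, the second of the next two pieces therefore succeeds with probability $q\gamma$. For $\alpha>0$, the first $2\lceil\alpha/(q\gamma)\rceil$ pieces contain a success except with probability at most $e^{-\alpha}$.

If a given piece succeeds, write $\Pi=\Pi'Y\Pi''$. Then
$$\frac{f(\Pi)}{(\Pi\mathbf 1)_i}\le\frac{|\Pi'|}{\Pi'_{ii}}\cdot\eta\cdot\frac{|\Pi''|}{(\Pi''\mathbf 1)_i}.$$
The denominators on the right are the densities, with respect to products of $\sigma$, of the parts before and after the piece. Since all measures in $\mathcal M$ have mass $h$, the expectation of the right side on this event is at most $\eta\gamma h^2$. Summing over the pieces gives
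$$\limsup_{T\to\infty}\sigma^{*T}(f_i)\le e^{-\alpha}+\eta h^2(2\alpha/q+2).$$
Let $\eta\to0$ and then $\alpha\to\infty$. ∎

### 3.3 Large Likelihood Ratios

Lemma 1 will control the strings whose weight under $A$ is not much larger than under $B$. Goodness controls the others.

**Lemma 2.** *For every $\eta>0$ there is a $K$ such that, for every $A\in\Theta_k$, state $i$ and $s\le S$, the quantity*
$$u_j:=\sum_{x\in G_j^s}A(x)_{ii}\,1\{A(x)_{ii}>K|B(x)|\}$$
*exceeds $\eta$ for at most $O(\log J)$ levels $j\le J$.*

*Proof.* Put $\alpha:=\eta/(3k)$, $\beta:=\alpha\eta/(4S)$ and $K:=4^{1/\beta}$. Let $j$ be the first level with $u_j>\eta$. Let $U$ be the set of strings of length $s2^j$ with $A(x)_{ii}>K|B(x)|$. Then
$$\sum_{x\in U}A(x)_{ii}>\eta,\qquad\sum_{x\in U}|B(x)|\le1/K.$$

Let $j'>j$ and $T:=2^{j'-j}$. A string in $G_{j'}^s$ consists of $s$ good *blocks*. It also consists of $T$ *pieces* of length $s2^j$. We bound $u_{j'}$ by the total weight of the paths of $A$ from $i$ to $i$ that print such a string. These paths are of three kinds.

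(a) Fewer than $\alpha T$ pieces start in $i$. The weight of all closed paths, with any output, is at most $k$ and is invariant under cyclic shifts of the pieces. Averaging over shifts bounds the weight of this kind by $\alpha k$.

(b) At least $\alpha T$ pieces start in $i$, but fewer than $\alpha\eta T/2$ lie in $U$. Each piece starting in $i$ lies in $U$ with conditional probability at least $\eta$. By Chernoff's bound the weight is at most $e^{-\alpha\eta T/8}$.

(c) At least $\alpha\eta T/2$ pieces lie in $U$. Fewer than $s$ pieces straddle a block boundary. So for $T\ge4S/(\alpha\eta)$, some block contains at least $\beta T$ whole pieces from $U$. Fix its position, and let $W$ be the set of strings with this property. Under $B$, from any state, a piece lies in $U$ with probability at most $1/K$. Hence
$$\sum_{y\in W}|B(y)|\le k_02^TK^{-\beta T}=k_02^{-T}.$$
Good blocks satisfy $|A(y)|\le N^c|B(y)|$, so the weight is at most $sk_0N^c2^{-T}$.

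The three bounds sum to at most $\eta$ once $T\ge CJ$, for a suitable constant $C$. ∎

**Lemma 3.** *For every $\delta>0$, all but $o(J)$ of the levels $j\le J$ are quiet for $A$, uniformly in $A\in\Theta_k$.*

*Proof.* Take $K$ from Lemma 2 with $\eta=\delta/(2kS)$, and put
$$g(X'\oplus X''):=\min\Big\{kK|X''|,\ \min_{l\in\{0,\dots,k\}}|\operatorname{tr}X'-l\rho(X'')|\Big\}.$$

This homogeneous function vanishes on rigid $X$. That is clear if $X$ is nilpotent or $X''=0$. Otherwise each block has as many eigenvalues of modulus $\rho(X)$ as its rank, and no other nonzero eigenvalues. In particular $\rho(X'')=\rho(X)$. By Perron–Frobenius, the nonzero eigenvalues of each nonzero irreducible component of $X'$ are $\rho(X)$ times a full set of roots of unity. They sum to $0$ or $\rho(X)$, so $g(X)=0$.

Since $\Delta_A(x)\le\operatorname{tr}A(x)$,
$$\Delta_A(x)\le g(A(x)\oplus B(x))+\sum_iA(x)_{ii}\,1\{A(x)_{ii}>K|B(x)|\}.$$
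Sum over $s\le S$ and $x\in G_j^s$. By Lemma 1 the first term contributes more than $\delta/2$ at only $o(J)$ levels. By Lemma 2 the second does so at only $O(\log J)$ levels. ∎

### 3.4 Discrete Vectors near a Subspace

The following bound does not depend on the number of coordinates.

**Lemma 4.** *Let $\Omega$ be finite, let $V\subseteq\ell^1(\Omega)$ be a subspace of dimension $m$, and let $Y_\omega\subset\mathbb R$ have at most $k+1$ elements for each $\omega\in\Omega$. The vectors in $\prod_\omega Y_\omega$ within distance $t>0$ of $V$ can be covered by $(k+1)^m$ balls of radius $C(k,m)\,t$.*

*Proof.* Take $M=(k+1)^m+1$ such vectors $y^1,\dots,y^M$, with approximants $v^1,\dots,v^M\in V$. Choose a strictly positive vector $e$ with $e\ge\sum_l|y^l-v^l|$ coordinatewise and $\|e\|_1\le(M+1)t$.

For a basis $b_1,\dots,b_m$ of $V$, choose $\omega_1,\dots,\omega_m$ to maximize $|\det(b_l(\omega_i)/e(\omega_i))|$. Cramer's rule gives
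$$|v(\omega)|/e(\omega)\le\sum_{i=1}^m|v(\omega_i)|/e(\omega_i)\qquad(v\in V,\ \omega\in\Omega).$$
Two of the vectors, say $y^1$ and $y^2$, agree at every $\omega_i$. There $|v^1-v^2|\le e$, so $|v^1-v^2|\le me$ everywhere. Hence $\|y^1-y^2\|_1\le(m+1)(M+1)t$. A maximal set with all pairwise distances larger than this has fewer than $M$ elements, and it provides the cover. ∎

### 3.5 Covering the Parameter Space

We use two published results.

**Trace identities** [Raz74, Pro76]. The trace of any product of $k\times k$ matrix variables is a polynomial with rational coefficients in the traces of products of at most $k^2$ of these variables.

**Algebraic lemma** [Yom87, Gro87; full proofs in PW06, Bur08]. Let $Y\subseteq[-1,1]^m$ have dimension at most $d$ and be defined by at most $b$ polynomial equations and inequalities of degree at most $b$. For each integer $R\ge1$, the set $Y$ is the union of the images of at most $C(m,b,R)$ maps $(0,1)^d\to Y$ of class $C^R$, whose coordinates have all partial derivatives of order at most $R$ bounded by 1.

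Collect the traces at level $j$ in one vector,
$$\tau_j(A):=\big(\operatorname{tr}A(x)\big)_{x\in G_j^s,\ 1\le s\le S},$$
and use the $\ell^1$ norm. By (1), $\|\tau_j(A)\|\le kS$.

Apply the trace identities to a product of $2s$ distinct variables, and retain only the multilinear terms. This expresses each coordinate of $\tau_{j+1}$ as a fixed linear combination of products of coordinates of $\tau_j$, where each product uses each of the $2s$ half-blocks exactly once. As an array, such a product is a tensor product with permuted indices, restricted to $G_{j+1}^s$. This operation is multilinear and has norm at most 1 in $\ell^1$. Consequently
$$\tau_{j+1}(A)=F_j(\tau_j(A)),\tag{7}$$
where $F_j$ is a polynomial map whose derivatives of all orders are bounded, on the ball of radius $kS$, by a constant $\Lambda=\Lambda(k)\ge1$. The size of the block alphabet $G_j$ does not enter.

Let $d:=\dim\Theta_k$, $R\ge d$ and $0<\delta\le1$. A *chart of level $j$* is a $C^R$ map $\varphi:(0,1)^d\to\Theta_k$ with
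$$\|\partial^\alpha(\tau_j\circ\varphi)\|\le\delta\qquad\text{for }1\le|\alpha|\le R.$$

**Lemma 5.** *For every $\varepsilon>0$ there are $R$ and $\delta$ such that, for large $N$, the images of at most $N^\varepsilon$ charts of level $J$ cover $\Theta_k$.*

*Proof.* We advance $p$ levels at a time. The constants will be chosen in the order $R,p,\delta$. To *subdivide by $L$* means to cover $(0,1)^d$ by at most $(2L)^d$ open subcubes of side $1/L$ and to rescale each of them. This divides derivatives of order $l$ by $L^l$.

Let $\varphi$ be a chart of level $j$, and put $H:=\delta^{-1}\tau_{j+p}\circ\varphi$. Apply the chain rule to the $p$-fold composition of (7). One term is linear in the derivatives of $\tau_j\circ\varphi$, and every other term contains at least two of them. Therefore
$$\|\partial^\alpha H\|\le\Lambda^p+C(p,R)\,\delta\le2\Lambda^p\qquad(1\le|\alpha|\le R),\tag{8}$$
provided $\delta$ is small enough in terms of $p$ and $R$. Subdivision now covers the whole image of $\varphi$ by $C_2=C_2(p)$ charts of level $j+p$.

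Fewer charts suffice for the machines in this image for which level $j+p$ is quiet. In the next three paragraphs, $C$ denotes constants that depend only on $k,r,R$.

Subdivide by $\lceil(2\Lambda^p)^{1/R}\rceil$, which produces at most $C\Lambda^{pd/R}$ cubes. On each rescaled cube the derivatives of $H$ of order $R$ have norm at most 1. Let $P$ be the Taylor polynomial of degree $R-1$ at the center. Then $H-P$ and its derivatives up to order $R$ are bounded by $C$, and $P$ takes values in a subspace $V$ of dimension $m\le R^d$.

At a point $u$ representing a quiet machine, $H(u)$ is within distance 1 of a vector whose $x$-coordinate lies in $\delta^{-1}\rho(B(x))\{0,\dots,k\}$ for every $x$. That vector is within $C$ of $V$. By Lemma 4, the values $P(u)$ at these points lie in at most $C$ balls of $V$ of radius $C$.

Take an Auerbach basis of $V$, so that the basis vectors and the coordinate functionals have norm 1. For a ball with center $v$, consider the graph of $u\mapsto(P(u)-v)/C$ in these coordinates, intersected with $(0,1)^d\times[-1,1]^m$. The algebraic lemma yields at most $C$ maps $\psi:(0,1)^d\to(0,1)^d$ whose images cover the preimage of the ball, and such that $\psi$ and $P\circ\psi$ have derivatives of orders $1,\dots,R$ bounded by $C$. The same then holds for $H\circ\psi=P\circ\psi+(H-P)\circ\psi$. A last subdivision reduces the bound to 1.

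Thus $C_1\Lambda^{pd/R}$ charts of level $j+p$ cover the quiet machines, where $C_1$ does not depend on $p$ or $\delta$.

Start at level $J\bmod p$. There the algebraic lemma and subdivision cover $\Theta_k$ by a bounded number $C_3$ of charts. Classify the machines by the set of steps that end at a non-quiet level. There are at most $2^{J/p}$ classes, and by Lemma 3 each nonempty class has only $o(J)$ such steps. The total number of charts of level $J$ is at most
$$C_3\,(2C_1)^{J/p}\,\Lambda^{Jd/R}\,C_2^{\,o(J)}.$$
Choose $R\ge d$ with $\Lambda^{d/R}\le2^{\varepsilon/3}$, then $p$ with $(2C_1)^{1/p}\le2^{\varepsilon/3}$, and then $\delta$ as required in (8). ∎

### 3.6 Dominance and the Likelihood Ratio

The charts combine into a dominating distribution.

**Theorem 1 (Local dominance).** *Let $\mu$ be the stationary distribution of the output of a finite-state machine. Fix $k\ge1$ and $b,c,\varepsilon>0$.*

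*(i) For all large $N=2^J$ there is a probability distribution $\xi$ on $\mathcal A^N$ with*
$$\xi(x)\ge N^{-\varepsilon}\operatorname{tr}A(x)\qquad\text{for all }A\in\Theta_k\text{ and all good }x\in\mathcal A^N.$$

*(ii) For all large $n$,*
$$\mu\big(L_k(x_{1:n})\ge n^b\mu(x_{1:n})\big)\le n^{\varepsilon-b}.$$

For a single fixed distribution in place of $L_k$, Markov's inequality gives the bound $n^{-b}$ in (ii). Maximizing over all $k$-state machines therefore costs only a factor $n^{o(1)}$. The distribution $\xi$ depends on $\mu$ and is used only in the analysis.

*Proof.* (i) The inequality $\sup|f|\le\int|f|+\int|f'|$ on $(0,1)$, applied in each variable, gives
$$\sup|f|\le\sum_{\alpha\in\{0,1\}^d}\int_{(0,1)^d}|\partial^\alpha f|.$$
Apply this to $f(u)=\operatorname{tr}\varphi(u)(x)$, where $\varphi$ is a chart of level $J$. The sum of the right sides over $x\in G_J$ is at most $k+2^d$. Add these majorants over the $N^{\varepsilon/2}$ charts supplied by Lemma 5, and normalize.

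(ii) We first prove the weaker bound $n^{3-b}$. Let $N$ be the power of two with $n<N\le2n$, and let $h=k+k_0$. For $A\in\Theta_k$ define $A'\in\Theta_h$ by
$$A'(a):=\big(A(a)\oplus B(a)\big)\Big(\big(1-\tfrac1N\big)I+\tfrac1{hN}\mathbf 1\mathbf 1^{\!\top}\Big).$$
In $A'(x_{1:N})$, retain the rank-one summand at times $n$ and $N$, and the identity summand at all other times. This gives
$$\operatorname{tr}A'(x_{1:N})\ge\frac{|A(x_{1:n})|\,|B(x_{n+1:N})|}{4h^2N^2}.$$
By (2), the event in (ii) implies
$$\mu(x_{1:N})\le4h^2N^2n^{-b}\max_{A'\in\Theta_h}\operatorname{tr}A'(x_{1:N}).$$
Use (i) for $h$ states with exponent $\frac12$, and with $c$ so large that (5), for $h$ states, is at most $N^{-b}$. The probability of the event is then at most $N^{-b}+4h^2N^{5/2}n^{-b}$, which is below $n^{3-b}$ for large $n$.

The exponent 3 depends neither on the alphabet nor on the numbers of states. Take $M$ independent copies of the source, read in parallel as one source over $\mathcal A^M$. Tensor products of machines are machines, and $|\cdot|$ is multiplicative on them. So if the event occurs in every copy, it occurs for the product source with $k^M$ states and exponent $bM$. Its probability $P_n$ thus satisfies $P_n^M\le n^{3-bM}$ for large $n$. Choose $M\ge3/\varepsilon$. ∎

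## 4 Order Estimation

### 4.1 Consistency of BIC

The *order* of a stationary hidden Markov source is the least number of states of a stationary HMM that generates it. The BIC estimate $\hat k_n$ is any maximizer, over all $k\ge1$, of
$$\mathrm{BIC}_k:=\ln\hat\mu_k(x_{1:n})-\tfrac12d_k\ln n.$$

**Theorem 2 (Consistency).** *Let $\mu$ be a stationary ergodic hidden Markov source of order $k_0$ over a finite alphabet. With $\mu$-probability 1, $\hat k_n=k_0$ for all sufficiently large $n$.*

The source may be periodic, may have zero transition or emission probabilities, and may have many different minimal representations. The likelihood is maximized over the full parameter space.

Theorem 1 excludes each fixed $k>k_0$, but its constants depend on $k$. For large $k$ we return to the mixture $\xi_k$ and show that it gives little weight to typical strings.

### 4.2 Weight of the Typical Strings

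Fix an integer $\ell$ and put $\epsilon:=n^{-1/3}$. Let $f_u(x)$ be the number of occurrences of $u$ in $x\in\mathcal A^n$, divided by $n$. Define
$$\mathcal T_n:=\{x\in\mathcal A^n:\ |f_u(x)-\mu(u)|\le\epsilon\text{ for all }u\text{ of length at most }\ell\}.$$
Since $\mu$ is ergodic, it is generated by a single recurrent class of its hidden chain. The law of the iterated logarithm for finite irreducible chains shows that almost surely $x_{1:n}\in\mathcal T_n$ for all large $n$.

Let $\mathcal B_{k,n}$ be the set of $k$-state HMMs for which some probability vector $\pi$ satisfies
$$\|\pi Q-\pi\|_\infty\le\epsilon,\qquad|\pi A(u)\mathbf 1-\mu(u)|\le2\epsilon\quad\text{for all }u\text{ of length at most }\ell.\tag{9}$$

Run any $k$-state HMM, and let $\pi$ be the empirical distribution of its states $Z_1,\dots,Z_n$. The variables $1\{Z_{t+1}=j\}-Q_{Z_tj}$ are bounded martingale differences. For $u$ of length $m$, so are the variables $1\{x_{t:t+m-1}=u\}-(A(u)\mathbf 1)_{Z_t}$ along each residue class of $t$ modulo $m$.

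By Azuma's inequality, both $\|\pi Q-\pi\|_\infty$ and all $|f_u(x)-\pi A(u)\mathbf 1|$ are at most $\epsilon$, except with probability $Cke^{-n^{1/3}/C}$, where $C=C(r,\ell)$. No mixing assumption is needed for this. An HMM outside $\mathcal B_{k,n}$ can produce a string in $\mathcal T_n$ only on the exceptional event. Hence
$$\xi_k(\mathcal T_n)\le w_k(\mathcal B_{k,n})+Cke^{-n^{1/3}/C}.\tag{10}$$

**Lemma 6.** *For every $b>0$ there are $\ell,K,C$ such that, for all $k\ge K$ and all $n$,*
$$w_k(\mathcal B_{k,n})\le C^{k^2}k^{k(k-1)/3}n^{-b}.$$

*Proof.* Below, $C$ depends only on $r$ and $\ell$, and $k>4(\ell+1)$.

*Change of measure.* By the Dirichlet integral and Stirling's formula, the density of $w_k$ relative to the uniform prior has $L^{3/2}$ norm at most $C^{k^2}$. Let $\mathbf P$ be the law under which the $e_i$ are uniform and the rows of $Q$ are standard Gaussian on the hyperplane of row sum 1, centered at the uniform vector, all independently. The uniform prior is at most $C^{k^2}k^{k(k-1)}\mathbf P$. By Hölder's inequality it suffices to prove
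$$\mathbf P(\mathcal B_{k,n})\le C^{k^2}n^{-3b}.\tag{11}$$

*Exceptional events.* Fix a letter $0\in\mathcal A$, and put $D:=\operatorname{diag}(e_i(0))$ and $\eta:=\epsilon^{1/(4\ell+4)}$. We discard two events.

The first is that some interval of length $2\eta$ contains more than $k/4$ of the $e_i(0)$. These variables are independent with bounded density. A union bound over subsets and over $2/\eta$ intervals of length $3\eta$ bounds the probability by $C^k\eta^{k/4-1}$.

The second is that some row of $Q$ has $\lceil k/2\rceil$ entries in $[0,4k\eta]$. Any proper subset of the entries of a row has joint density at most $\sqrt k$. So the probability is at most $C^{k^2}\eta^{k/2}$.

Replace $\pi$ in (9) by a point of an $\epsilon$-net of the simplex in $\ell^1$, of size at most $(5/\epsilon)^{k-1}$. Both errors in (9) are then at most $3\epsilon$.

Outside the second event, more than $k/4$ of the $\pi_j$ are at least $\eta$. Otherwise a state $i$ with $\pi_i\ge1/k$ would have $Q_{ij}\le k(\eta+3\epsilon)\le4k\eta$ for at least $3k/4$ states $j$. Outside both events we therefore have, in Euclidean distance,
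$$\operatorname{dist}(D\mathbf 1,\mathbb R\mathbf 1)\ge\eta,\qquad\operatorname{dist}(\pi D,\mathbb R\pi)\ge\eta^2,\tag{12}$$
and at least $3k/4$ diagonal entries of $D$ are at least $\eta$. Fix such a $D$ and such a net point $\pi$.

*The first condition in (9).* Since $\|\pi\|_2\ge k^{-1/2}$, the probability of $\|\pi Q-\pi\|_\infty\le3\epsilon$ is at most $k^{k/2}(6\epsilon)^{k-1}$. This cancels the size of the net up to a factor $C^{k^2}$. Condition on $\pi Q$. Then $Q$ is a fixed matrix plus a standard Gaussian element $W$ of the space $\{W:\pi W=0,\ W\mathbf 1=0\}$.

*The second condition in (9).* Put $u_0:=\mathbf 1$ and $u_{j+1}:=DQu_j$, so that $\pi u_j=\pi A(0^j)\mathbf 1$. For $j\ge1$, write the component of $u_j$ orthogonal to $u_0,\dots,u_{j-1}$ as $a_jv_j$, with $a_j\ge0$ and $\|v_j\|_2=1$. By (12), $a_1\ge\eta$.

Reveal $g_j:=Wv_j$ successively, as long as $a_j>0$. The $v_j$ are orthonormal, orthogonal to $\mathbf 1$, and each is determined by the past. Hence, given the past, $g_j$ is standard Gaussian on $\pi^\perp$, and
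$$u_{j+1}=(\text{a known vector})+a_jDg_j.$$

For $j<\ell$, restrict $D$ to $\pi^\perp$ and then project away $u_0,\dots,u_j$. The resulting map has at least $3k/4-\ell-1$ singular values that are at least $\eta$. So the conditional probability of $a_{j+1}<\eta^2a_j$ is at most $\eta^{3k/4-\ell-1}$.

Until such a drop occurs, $a_j\ge\eta^{2\ell}$. By (12), $\pi u_{j+1}$ is then conditionally Gaussian with standard deviation at least $\eta^{2\ell+2}=\sqrt\epsilon$. It lies within $3\epsilon$ of $\mu(0^{j+1})$ with probability at most $3\sqrt\epsilon$. This has to happen for each $j=1,\dots,\ell-1$.

Collecting the bounds,
$$\mathbf P(\mathcal B_{k,n})\le C^{k^2}\big(\eta^{k/4-\ell-1}+n^{-(\ell-1)/6}\big).$$
Choose $\ell\ge18b+1$. Then $\eta$ is a fixed negative power of $n$, and (11) holds for all $k\ge K$ if $K$ is large enough. ∎

### 4.3 Proof of Theorem 2

Take $\ell$ and $K>k_0$ from Lemma 6 with $b=d_{k_0}/2+2$. Increasing $\ell$ only shrinks $\mathcal B_{k,n}$, so the bound of the lemma persists.

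We may also assume that $\mathcal B_{k,n}$ is empty for all $k<k_0$ and large $n$. Otherwise, for some $k<k_0$, (9) would have solutions $(A,\pi)$ with $\ell\to\infty$ and $\epsilon\to0$. A limit point would be a stationary $k$-state HMM generating $\mu$, contrary to the definition of $k_0$.

Since $\hat\mu_{k_0}\ge\mu$, the event $\hat k_n=k$ implies
$$\hat\mu_k(x_{1:n})\ge n^{(d_k-d_{k_0})/2}\mu(x_{1:n}).\tag{13}$$
For $k\le\sqrt n$, (13) and (4) give
$$\mu(\hat k_n=k,\ x_{1:n}\in\mathcal T_n)\le C^{k^2}k^{-k(k-1)}n^{d_{k_0}/2}\,\xi_k(\mathcal T_n).\tag{14}$$

There are four ranges of wrong values of $k$.

1. For $k<k_0$, (10) shows that (14) decreases faster than every power of $n$.
2. For $k_0<k<K$, we have $d_k-d_{k_0}\ge2k_0+r-1\ge3$. By Theorem 1(ii), the event (13) has probability at most $n^{-5/4}$ for large $n$.
3. For $K\le k\le\sqrt n$, Lemma 6 and (10) bound the sum of (14) over this range by $n^{-2}\sum_kC^{k^2}k^{-2k(k-1)/3}=O(n^{-2})$.
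4. For $k>\sqrt n$, we have $d_k\ge k^2>n$. For large $n$,
$$\mathrm{BIC}_k\le-\tfrac n2\ln n<-n\ln r-\tfrac12d_1\ln n\le\mathrm{BIC}_1,$$
so such a $k$ is never chosen.

Therefore $\sum_n\mu(\hat k_n\ne k_0,\ x_{1:n}\in\mathcal T_n)<\infty$. Almost surely $x_{1:n}\in\mathcal T_n$ for all large $n$, and the Borel–Cantelli lemma completes the proof. ∎

## 5 Generalizations

### 5.1 Initial Distributions

The proof uses only $\hat\mu_{k_0}\ge\mu$ and upper bounds on $\hat\mu_k$. Theorem 2 therefore also holds if the likelihood is maximized over stationary HMMs only. The true irreducible chain may start in any state, because the resulting law is absolutely continuous with respect to $\mu$.

### 5.2 Smaller Penalties

If $k$ is restricted to a finite range containing $k_0$, the penalty $\beta d_k\ln n$ is consistent in probability for every $\beta>0$. Theorem 1(ii) excludes $k>k_0$. The argument for $k<k_0$ is unchanged, since (10) absorbs any power of $n$. Our method does not decide whether a penalty of size $\ln\ln n$ suffices, as it does for the i.i.d. mixtures of [GvH13].

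### 5.3 Infinite Alphabets

The recursion (7) and Lemma 4 do not depend on the size of the alphabet. The finite dimension of $\Theta_k$ and the bounds (3) and (4) do. Gaussian or Poisson emissions would require substitutes for them, and are not covered here.

## 6 Summary

On the strings that a finite-state source is likely to produce, the cyclic likelihoods of all machines with a fixed number of states are dominated by one distribution with weight $n^{-o(1)}$. Hence the log-likelihood gained by overfitting is $o(\ln n)$ in probability. The Bayes mixture controls all very large models at once, as well as those that are too small. Together these bounds show that BIC, with its usual penalty and without a bound on the order, is strongly consistent for every stationary ergodic hidden Markov source over a finite alphabet.
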